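# AN ELEMENTARY PROOF OF THE DECIPHERING THEOREM FOR THRESHOLD FUNCTIONS OF $k$-VALUED LOGIC

Claude

*Autonomous unpublished manuscript*

Zolotykh and Shevchenko proved that, for fixed $n$, a threshold function of $k$-valued logic of $n$ arguments can be deciphered in time polynomial in $\log(k+1)$ with $O(\log^n(k+1))$ questions about its values. We give a short self-contained proof. It uses no integer programming algorithm, no results on integer hulls, and no ellipsoid method.

## Introduction

One player draws a line across a $k\times k$ grid and hides it. The other names grid points and is told on which side of the line each one lies. The second player wants to classify the whole grid with few questions and little computation. We study this game in any fixed dimension.

For positive integers $n$ and $k$, put $B=\{0,1,\dots,k-1\}^n$. We call $f\colon B\to\{0,1\}$ a *threshold function* if, for some real $a_0,\dots,a_n$ and all $x\in B$,

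$$f(x)=0\iff a_1x_1+\dots+a_nx_n\le a_0. \tag{1}$$

The *$M$-oracle* returns $f(x)$ for a given $x\in B$. To *decipher* $f$ is to find numbers satisfying (1). Logarithms are binary, and $L=\log(k+1)$. The dimension $n$ is fixed, and the constants in $O(\cdot)$ depend only on $n$. Unless another parameter is named, *polynomial time* means a number of bit operations polynomial in $L$.

Zolotykh and Shevchenko [1] showed that $f$ can be deciphered in polynomial time with $O(L^n)$ questions. They test $O(L)$ hypotheses, each at $O(L^{n-1})$ points. Their proof rests on five outside results:

- the learning algorithm of Maass and Turán [2], run with the ellipsoid method;
- the bound of Cook, Hartmann, Kannan, and McDiarmid [3] on the number of vertices of an integer hull;
- a bound on the integer weights of a threshold function;
- Shevchenko's algorithm for constructing an integer hull;
- Lenstra's integer programming algorithm [4], on which that construction is based.

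Hegedüs [5] studied the testing of hypotheses on small sets for general classes of functions. Chirkov and Zolotykh [6] showed, using triangulations and covers by parallelepipeds, that $O(L^{n-2})$ test points suffice for $n\ge2$. The later methods known to us for computing test points still call an integer programming algorithm. For instance, the short construction in [7] yields the vertices of an integer hull with one such call for each cell of a subdivision.

We keep the outer scheme of [1] and use none of the five results. The test points are defined as the vertices of a projective image of $B$. A single identity for three points in arithmetic progression (Lemma 1) then serves two purposes. It bounds the number of test points by the pigeonhole principle (Lemma 2). It also shows that a test point can be recovered, by one rounding in a reduced lattice basis, from a bounded number of leading digits of $2n+1$ integers. All choices of these digits can be tried (Lemma 4). Of Lenstra's algorithm only the basis reduction remains, and we prove it in full (Lemma 3). There is no recursion on the dimension, and the only facts taken for granted are elementary linear algebra and convexity.

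Several ingredients are known. The test set is the minimal teaching set of [6, 8], described differently, and the second conclusion of Lemma 1 is contained in [6, Corollary 1], which derives from [8]. The count in Lemma 2 is the reflection argument of Shevchenko [9] and of Hayes and Larman [10]. Lemma 3 is due to Lenstra, Lenstra, and Lovász [11] and Babai [12]. Geometrically growing cells are combined with approximate lattice algorithms in [13, 14]. Theorem 1 and the idea of cutting the space of weights come from [2]; we replace the ellipsoid by a simplex of largest volume and use a classical property of such simplices (see [15]). The step that we have not seen elsewhere is Lemma 4, which removes integer programming from the proof.

## 1. Preliminary Results

We identify $w=(w_0,\dots,w_n)\in\mathbb R^{n+1}$ with the affine function $w(x)=w_0+w_1x_1+\dots+w_nx_n$. Increasing $a_0$ slightly in (1), we obtain an affine function $g$ that is negative where $f=0$ and positive where $f=1$. It is used only in the analysis.

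A *hypothesis* is a vector $s\in\mathbb Z^{n+1}$ such that $s(x)\ne0$ for all $x\in B$. A *counterexample* to $s$ is a point $x\in B$ with $g(x)/s(x)<0$. One question to the $M$-oracle decides whether a given point is a counterexample. If there is no counterexample, then $a_0=-s_0$ and $a_i=s_i$ $(i\ge1)$ satisfy (1).

Fix a hypothesis $s$ and consider the injective map

$$\varphi\colon B\to\mathbb R^{n+1},\qquad \varphi(x)=\frac{(1,x_1,\dots,x_n)}{s(x)}.$$

Let $T(s)$ be the set of $x\in B$ for which $\varphi(x)$ is a vertex of the convex hull of $\varphi(B)$. The ratio $g(x)/s(x)$ is a linear function of $\varphi(x)$, so it attains its minimum at a vertex. Hence

$$\text{if } s \text{ has a counterexample, then it has one in } T(s). \tag{2}$$

**Lemma 1.** *Let $x\in T(s)$ and $y\ne x$. Suppose that $y$ and $2x-y$ belong to $B$ and that $\alpha=s(y)/s(x)$ is positive. Then $\alpha>2$ and $y\notin T(s)$.*

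PROOF. Put $z=2x-y$. Then $2-\alpha=s(z)/s(x)\ne0$. Dividing the equality $2(1,x)=(1,y)+(1,z)$ by $s(x)$ gives

$$2\varphi(x)=\alpha\varphi(y)+(2-\alpha)\varphi(z).$$

If $\alpha<2$, the vertex $\varphi(x)$ lies strictly between $\varphi(y)$ and $\varphi(z)$, which is impossible. So $\alpha>2$, and the same identity places $\varphi(y)$ strictly between $\varphi(x)$ and $\varphi(z)$. ∎

**Lemma 2.** *Every hypothesis $s$ satisfies $|T(s)|\le2^{n+1}(1+\log k)^{n-1}$.*

PROOF. Divide $T(s)$ into $2^{n+1}$ classes according to the sign of $s(x)$ and to which of the inequalities $x_i\le(k-1)/2$ hold. Consider one class. The substitutions $x_i\mapsto k-1-x_i$ preserve $B$ and midpoints, so we may assume that all $n$ inequalities hold in this class.

Let $\lambda_i(x)$ be the number of binary digits of $x_i$, with $\lambda_i(x)=0$ if $x_i=0$. Thus $0\le\lambda_i(x)\le\log k$. Suppose that distinct points $x,y$ of the class satisfy $\lambda_i(y)\le\lambda_i(x)$ for all $i$. Then $y_i\le2x_i\le k-1$ for all $i$, so $2x-y\in B$, contrary to Lemma 1.

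Therefore, the vectors $(\lambda_1,\dots,\lambda_n)$ of distinct points of the class are incomparable in the coordinatewise order. In particular, they cannot agree in the first $n-1$ coordinates. So the class has at most $(1+\log k)^{n-1}$ points. ∎

To compute $T(s)$ we need a rounding procedure. All norms are Euclidean.

**Lemma 3** [11, 12]. *Let $n$ and $m$ be fixed, and let $A\colon\mathbb R^n\to\mathbb R^m$ be an injective affine map with rational coefficients. In time polynomial in the binary length of $A$, one can compute a point $p(A)\in\mathbb Z^n$ with the following property. If $x\in\mathbb Z^n$ satisfies*

$$\|A(x)\|<2^{-n}\quad\text{and}\quad\|A(y)-A(x)\|\ge1\ \text{ for all } y\in\mathbb Z^n\setminus\{x\}, \tag{3}$$

*then $p(A)=x$.*

PROOF. Clear denominators to get $qA(y)=u+y_1b_1+\dots+y_nb_n$, with a positive integer $q$ and integer vectors $u,b_1,\dots,b_n$. Let $\Lambda$ be the lattice with basis $b_1,\dots,b_n$, and let $b_1^*,\dots,b_n^*$ be the Gram–Schmidt orthogonalization of this basis. The Gram determinants $D_i=\|b_1^*\|^2\cdots\|b_i^*\|^2$ are positive integers. Put $D=D_1\cdots D_n$.

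Call $\langle v,b_i^*\rangle/\|b_i^*\|^2$ the $i$th *coefficient* of a vector $v$. To *reduce* $v$ by $b_1,\dots,b_j$ is to subtract integer multiples of $b_j,\dots,b_1$, in this order, so as to bring its first $j$ coefficients into $[-\frac12,\frac12)$.

Reduce each $b_i$ by its predecessors, which changes no $b_j^*$. If $\|b_{i+1}^*\|<\frac12\|b_i^*\|$ for some $i$, exchange $b_i$ and $b_{i+1}$ and start again. The exchange replaces $b_i^*$ by $b_{i+1}^*+\mu b_i^*$ with $|\mu|\le\frac12$. So it at least halves $D_i$, and it leaves the other $D_j$ unchanged. The number of exchanges is therefore at most the initial value of $\log D$. Each pass takes $O(1)$ arithmetic operations and ends with $\|b_i\|^2\le\sum_j\|b_j^*\|^2\le nD$ for all $i$. Hence the running time is polynomial.

Now reduce $u$ by the final basis. The result equals $qA(p)$ for a unique $p\in\mathbb Z^n$, and we put $p(A)=p$. No other vector of $u+\Lambda$ has all its coefficients in $[-\frac12,\frac12)$, because the last nonzero coefficient of a nonzero vector of $\Lambda$ is an integer.

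If (3) holds, then every nonzero vector of $\Lambda$ has length at least $q$. The final basis thus satisfies

$$\|b_i^*\|\ge2^{1-n}\|b_1\|\ge2^{1-n}q>2\|qA(x)\|\qquad(i=1,\dots,n).$$

So all coefficients of $qA(x)$ are less than $\frac12$ in absolute value, and $x=p$. ∎

**Lemma 4.** *If the entries of a hypothesis $s$ have $O(L)$ binary digits, then $T(s)$ can be computed in polynomial time ($n$ is fixed).*

PROOF. Put $m=2n+1$, and let $\ell_1,\dots,\ell_m$ be the affine functions

$$x_1+1,\ \dots,\ x_n+1,\qquad k-x_1,\ \dots,\ k-x_n,\qquad s(x).$$

An integer point belongs to $B$ exactly when the first $2n$ of them are positive at it. On $B$, all $m$ functions take nonzero integer values with $O(L)$ digits.

Let $x\in T(s)$. For every integer point $y\ne x$,

$$|\ell_j(y)-\ell_j(x)|\ge|\ell_j(x)|\quad\text{for some } j. \tag{4}$$

Otherwise all the ratios $\ell_j(y)/\ell_j(x)$ and $\ell_j(2x-y)/\ell_j(x)$ would lie in $(0,2)$. Then $y$ and $2x-y$ would belong to $B$, with $0<s(y)/s(x)<2$, contrary to Lemma 1.

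Obtain $t_j$ from $\ell_j(x)$ by keeping the sign and the $m$ leading binary digits and replacing any further digits by zeros. Then $1\le\ell_j(x)/t_j<1+2^{-2n}$. Consider the injective affine map

$$A_t(y)=\left(\frac{\ell_1(y)}{t_1}-1,\ \dots,\ \frac{\ell_m(y)}{t_m}-1\right).$$

We have $\|A_t(x)\|<\sqrt m\,2^{-2n}\le2^{-n}$, and (4) gives the second condition in (3). Therefore $x=p(A_t)$.

Whatever $x$ is, each $t_j$ is one of the $O(L)$ numbers $r2^\nu$ with integers $0<|r|<2^m$ and $0\le\nu\le O(L)$. Compute $p(A_t)$ for all $O(L^m)$ such vectors $t$, and keep the results that lie in $B$. This gives a set $S$ of polynomial size with $T(s)\subseteq S\subseteq B$.

The sets $\varphi(S)$ and $\varphi(B)$ have the same convex hull. By Carathéodory's theorem, we obtain $T(s)$ by deleting each $x\in S$ for which $\varphi(x)$ lies in a simplex spanned by at most $n+2$ other points of $\varphi(S)$. This requires solving polynomially many linear systems of bounded dimension. ∎

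## 2. Main Results

As in [1], we first allow an *$E$-oracle*. Given a hypothesis, it returns a counterexample or reports that there is none.

**Theorem 1** (cf. [2]). *For fixed $n$, every threshold function on $B$ can be deciphered in polynomial time by presenting $O(L)$ hypotheses to the $E$-oracle. The entries of these hypotheses have $O(L)$ binary digits.*

PROOF. Put $d=n+1$. Start with the polytope $W=[-1,1]^d$ and repeat the following steps.

1. Among the simplices spanned by $d+1$ vertices of $W$, find one of largest volume. Call it $\Sigma$, and let $c$ be the mean of its vertices.
2. Let $q$ be the least common denominator of the entries of $c$, and present $s(x)=2q\,c(x)-1$ to the oracle. Stop if there is no counterexample.
3. Given a counterexample $z$, put $\varepsilon=-\operatorname{sign}s(z)$ and replace $W$ by $W'=\{w\in W\mid\varepsilon w(z)\ge0\}$.

On $B$, the values of $s$ are odd, so $s$ is a hypothesis. Moreover, $s(z)>0$ exactly when $c(z)>0$. In step 3 we therefore have $\varepsilon c(z)\le0$, while $\varepsilon g(z)>0$. A small positive multiple of $g$ thus satisfies all the inequalities defining $W$ strictly, so $W$ always has dimension $d$.

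These inequalities have integer coefficients of absolute value at most $k$. By Cramer's rule, each vertex of $W$ is an integer vector divided by a positive integer not exceeding $\Delta=d!\,k^d$. Hence $q\le(d+1)\Delta^{d+1}$, and the entries of $s$ have $O(L)$ digits. The determinant formula for the volume of a simplex also gives

$$\operatorname{vol}W\ge\operatorname{vol}\Sigma\ge\frac1{d!\,\Delta^{d+1}}. \tag{5}$$

Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of $w\in W$ with respect to $\Sigma$. Replacing the $i$th vertex of $\Sigma$ by $w$ multiplies its volume by $|\beta_i|$. So $\beta_i\le1$ at the vertices of $W$, and hence throughout $W$. The point

$$H(w)=c-\frac{w-c}{d}$$

has barycentric coordinates $(1-\beta_i)/d\ge0$. Thus $H(W)\subseteq\Sigma\subseteq W$.

Since $\varepsilon c(z)\le0$, the map $H$ sends $W'$ into the half-space $\{w\mid\varepsilon w(z)\le0\}$. So $W'$ and $H(W')$ are subsets of $W$ with disjoint interiors, and

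$$\operatorname{vol}W\ge(1+d^{-d})\operatorname{vol}W'.$$

The initial volume is $2^d$. By (5), the algorithm stops after $O(L)$ repetitions. In particular, $W$ is always defined by $O(L)$ inequalities, so its vertices and the simplex $\Sigma$ are found in polynomial time by exhaustive search. ∎

We can now prove the main theorem of [1].

**Theorem 2.** *For every fixed $n$, there is an algorithm that deciphers any threshold function of $k$-valued logic of $n$ arguments in time polynomial in $\log(k+1)$ and asks the $M$-oracle at most $C_n\log^n(k+1)$ questions. The constant $C_n$ depends only on $n$.*

PROOF. Run the algorithm of Theorem 1. Whenever it presents a hypothesis $s$, compute $T(s)$ by Lemma 4 and ask for the values of $f$ on $T(s)$. By (2), the answers either give a counterexample or show that there is none. There are $O(L)$ hypotheses. Each takes polynomial time and, by Lemma 2, $O(L^{n-1})$ questions. ∎

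**Remark.** For fixed $n\ge2$, the same algorithm asks only $O(L^{n-1})$ questions, because $|T(s)|=O(L^{n-2})$. This estimate is due to Chirkov and Zolotykh [6, Theorem 6] (see also [16]) and is not needed above. It too follows quickly from Lemma 1.

Take a class from the proof of Lemma 2, in the coordinates used there. Write $s(x)=\sum_{j=0}^ns_jx_j$ with $x_0=1$, put $\lambda_0=1$, and let $e_1,\dots,e_n$ be the unit vectors. We claim that each point $x$ of the class has indices $i\ge1$ and $j\ne i$ for which $\lambda_i-\lambda_j$ lies in a set of $O(1)$ integers independent of $x$.

If $x_i\le1$ for some $i\ge1$, take $j=0$. Otherwise choose $i\ge1$ maximizing $R=|s_ix_i|$. Both points $x\pm e_i$ lie in $B$, and for one of them $\alpha=1+|s_i/s(x)|$. Lemma 1 gives $|s(x)|<|s_i|\le R/2$. Consequently, some $j\ne i$ has $|s_jx_j|\ge R/(2n)$, while all terms satisfy $|s_jx_j|\le(n+1)R$. Thus $\lambda_i-\lambda_j=\log|s_j/s_i|+O(1)$, which proves the claim.

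The class therefore splits into $O(1)$ parts, in each of which $i$, $j$, and $\lambda_i-\lambda_j$ are fixed. The vectors $(\lambda_1,\dots,\lambda_n)$ of one part lie on $O(L^{n-2})$ parallel lines. Their direction is $e_i+e_j$ if $j\ge1$, and $e_h$ for any fixed $h\ne i$ if $j=0$. By the incomparability shown in Lemma 2, each line accounts for at most one point.
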